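# EXACT LIMITS FOR ROBUST ESTIMATION OF THE INTERCEPT WITH MANY NORMAL REGRESSORS AND ARBITRARY ERROR TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the linear model with an intercept, $n$ observations and $p$ independent standard normal regressors, where $p/n\to0$. The errors are i.i.d. and independent of the regressors. They have the standard normal density $\phi$ on a given interval $[-d,d]$ of probability greater than one half, and are arbitrary outside it. Put

$$k_n=\frac2\pi\Big(\frac{p\log n}{nJ}\Big)^{1/2},\qquad J=\int_{-d}^d x^2\phi(x)\,dx+\frac{2\phi(d)^2}{\Phi(-d)} .$$

If $k_n\to k<d$, we show that the minimax asymptotic variance for the intercept, over all estimators, is

$$\Big(\int_{-(d-k)}^{d-k}x^2\phi(x)\,dx\Big)^{-1}.$$

If $k\ge d$, no estimator of the intercept is uniformly $n^{1/2}$-consistent, although each slope can still be estimated at that rate. In every case the minimax error is $n^{-(1+o(1))r_n}$, where

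$$r_n=\frac2\pi\int_0^{\min(1,\,d/k_n)}(1-w^2)^{1/2}\,dw .$$

The same results hold when the errors have an unknown scale in a compact subset of $(0,\infty)$.

## 1. INTRODUCTION

The minimax variance theory of Huber (1964) concerns symmetric errors. Collins (1976) allowed asymmetry by working with the class $\mathcal F$ of distributions that have density $\phi$ on $[-d,d]$ and are otherwise unrestricted. Here $d=\Phi^{-1}(1-\alpha/2)$ and $0<\alpha<\frac12$. Sheahan (1979) carried this theory over to regression, with a fixed number of parameters and a design with repeated rows. Our purpose is to determine how far his conclusions can be extended when the number of parameters grows.

Sheahan's estimators use an odd function $\psi$ vanishing outside $[-c,c]$, where $c$ is less than $d$ by an allowance for the bias of the starting value. Their asymptotic covariance is the inverse of the limiting design moment matrix multiplied by

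$$V(\psi)=\int\psi^2\phi\Big/\Big(\int x\psi\phi\Big)^2. \tag{1.1}$$

The infimum of (1.1) is $1/I(c)$, where $I(c)=\int_{-c}^c x^2\phi$. Collins, Sheahan and Zheng (1986) and Lind, Mehra and Sheahan (1992) treated further error models and designs in fixed dimension.

We study the model

$$Y_i=\mu+z_i^T\theta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.2}$$

where the $z_i\sim N(0,I_p)$ and the $\varepsilon_i\sim G\in\mathcal F$ are all independent. Throughout, $p\ge1$ and $p/n\to0$. Set

$$\kappa=\frac{\phi(d)}{\Phi(-d)},\qquad J=I(d)+2\kappa\phi(d),\qquad k_n=\frac2\pi\Big(\frac{p\log n}{nJ}\Big)^{1/2},$$

$$r(\lambda)=\frac2\pi\int_0^{\min(\lambda,1)}\sqrt{1-w^2}\,dw .$$

The function $r$ is concave and equals $\frac12$ for $\lambda\ge1$. We measure the difficulty of estimating $\mu$ by

$$R_n(M)=\inf_T\sup_{\mu,\theta,G}E\min\{n(T-\mu)^2,M\},$$

$$\Delta_n=\inf\Big\{\delta:\ \sup_{\mu,\theta,G}P(|T-\mu|>\delta)\le\tfrac14\text{ for some estimator }T\Big\}.$$

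We find that if $k_n\to k<d$, then $R_n(M)$ tends to

$$1/I(d-k) \tag{1.3}$$

as first $n$ and then $M$ tend to infinity. Thus the unknown slopes cost exactly a length $k$ at each end of the normal centre. At

$$p\sim\frac{\pi^2d^2J}{4}\,\frac n{\log n}$$

nothing of the centre is left, and the rate $n^{-1/2}$ is lost. For every sequence $p=o(n)$,

$$\log\Delta_n\sim-\,r(d/k_n)\log n . \tag{1.4}$$

In particular, when $p\log n/n\to\infty$,

$$\Delta_n=\exp\Big\{-(1+o(1))\,d\sqrt{J(n/p)\log n}\Big\},$$

which is slower than every power of $n$. These results are asymptotic and concern the random design (1.2). We make no claim about Sheahan's replicated design.

Growing dimension has been studied for M-estimators by Huber (1973) and Mammen (1989), among others, and for $p$ proportional to $n$ by Donoho and Montanari (2016). Carroll and Welsh (1988) observed that asymmetry biases only the intercept. Bai, Mei, Wang and Xiong (2021) found a coverage bias of order $p/n$ in quantile regression. These papers describe particular estimators.

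Our upper bound starts from an observation used by El Karoui and Purdom (2018): prediction errors are true errors plus normal noise, and may be deconvolved. Deconvolution with small, known noise was studied by Delaigle (2008) and Durot and Mukherjee (2024). Complex analysis has given minimax exponents in Polyanskiy and Wu (2019) and, for a slope when $p>n$ and the design covariance is unknown, in Lu (2026). We know of no earlier result giving (1.3), (1.4) or the threshold.

Sections 3 and 4 construct the estimators. Section 5 constructs tails that conceal a shift of the centre once normal noise has been added. In regression this noise is not part of the model, and one might hope to avoid it by using the observations jointly. Section 6 shows that this is impossible. The main theorems are in Section 7, and unknown scale is treated in Section 8.

## 2. CONVENTIONS AND STANDARD RESULTS

The symbols $o_P$ and $O_P$ refer to arbitrary sequences of parameters $(\mu,\theta,G)$, so statements involving them are uniform. Positive constants $C,c_0,c_1$ may depend on fixed tuning constants, but not on $n$. We write $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$.

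(2.1) (Paley–Wiener.) Let $\psi$ be $C^\infty$ and supported in $[-c,c]$. Let $K$ be entire, of exponential type at most $a$, and bounded on the real axis. Then $\hat\psi K$ is the transform of a smooth function supported in $[-c-a,c+a]$.

(2.2) (Poisson.) If $F$ is bounded and analytic for $\operatorname{Re}w>0$ and continuous up to the boundary, then $F(\zeta)=\int F(iv)\,P_\zeta(dv)$. Here $P_\zeta$ is the Cauchy distribution with centre $\operatorname{Im}\zeta$ and scale $\operatorname{Re}\zeta$.

(2.3) If $y=\operatorname{Re}w\ge0$ and $u\ge0$, then

$$y\le\operatorname{Re}\sqrt{w^2+u^2}\le\sqrt{y^2+u^2},\qquad |\operatorname{Re}\sqrt{w^2-u^2}|\le y .$$

This follows from $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$ and the triangle inequality.

(2.4) Let $P_t$, $|t|\le t_0$, have densities absolutely continuous in $t$ and Fisher information at most $\mathcal I$. Then, for every estimator $T$,

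$$\sup_tE_t(T-t)^2\ge(\mathcal I+\pi^2/t_0^2)^{-1},\qquad \mathrm{TV}(P_0,P_{t_0})\le\tfrac12t_0\,\mathcal I^{1/2}.$$

The first is the van Trees inequality with a squared cosine prior (Gill and Levit (1995)). The second follows from the Schwarz inequality. If this total variation distance is less than $\frac12$, no estimator has error less than $t_0/2$ with probability at least $\frac34$ at both points.

We also use symmetrization and contraction (Ledoux and Talagrand (1991)), Bernstein's inequality, and the usual bounds for nets and Gaussian matrices (Vershynin (2018)).

## 3. PRELIMINARY ESTIMATORS

The error of each slope estimator in this section is a function of the pairs $(z_i,\mu+\varepsilon_i)$ and rotates with the $z_i$. Its distribution is therefore invariant under orthogonal maps.

**(3.1) LEMMA:** *From any fixed fraction of the sample one can compute $\tilde\mu,\tilde\theta$ with $\tilde\mu-\mu=o_P(1)$ and $|\tilde\theta-\theta|=O_P(\sqrt{p/n})$.*

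**Proof:** Let $\rho_0(x)=\sqrt{1+x^2}$. On half of the given observations, minimize $\sum\rho_0(Y_i-m-z_i^Tv)$ over $(m,v)$, and let $\tilde\theta$ be the minimizing $v$.

To analyse it, take $\mu=0$ and $\theta=0$. The root $m_G$ of $E\rho_0'(\varepsilon-m)=0$ is bounded uniformly in $G$, since $\alpha<\frac12$. The function

$$E[\rho_0(\varepsilon-m-z^Tv)-\rho_0(\varepsilon-m_G)]$$

has zero gradient at $(m_G,0)$. On the unit ball about this point its Hessian is at least $c_0I_{p+1}$, as one sees by restricting to $\{|\varepsilon|\le d,\ |z^Tv|\le1\}$. By symmetrization and contraction, the expected maximal error of its empirical version on the ball of radius $u$ is at most $Cu\sqrt{p/n}$. Convexity gives the assertion about $\tilde\theta$.

Let $\hat F$ be the empirical distribution function of $Y_i-z_i^T\tilde\theta$ on the other half. Fix $d_0<d$ with $2\Phi(d_0)-1>\frac12$, and let $\tilde\mu$ minimize, to within $1/n$,

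$$D(m)=\sup_{|x|\le d_0}\big|\hat F(m+x)-\hat F(m)-\Phi(x)+\tfrac12\big| .$$

We have $D(\mu)=o_P(1)$, and hence $D(\tilde\mu)=o_P(1)$. The intervals of radius $d_0$ about $\mu$ and $\tilde\mu$ each have $\hat F$-mass $2\Phi(d_0)-1+o_P(1)$. Their intersection therefore has mass, and so length, bounded away from zero with probability tending to one. On it, $\Phi(x-\mu)-\Phi(x-\tilde\mu)$ has oscillation $o_P(1)$. For $t\ne0$ the function $\Phi(x)-\Phi(x-t)$ is constant on no interval, so compactness gives $\tilde\mu-\mu=o_P(1)$. □

We next take one Newton step, as in Bickel (1975). We do this twice, independently, in order to estimate the size of the resulting error.

**(3.2) LEMMA:** *Let $\eta>0$ and $c_0n\le N\le n$. From $N$ observations one can compute $\hat\theta$ and $\hat s$ such that $e=\hat\theta-\theta$ satisfies*

$$|e|^2\le(1+\eta)\frac p{NJ}+O_P(\sqrt p/n),\qquad \hat s^2-|e|^2=O_P(\sqrt p/n).$$

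**Proof:** Let $\chi$ be smooth and odd, with $\chi'$ supported in $(-d,d)$. For every $G\in\mathcal F$,

$$A_2:=E_G\chi^2=\int\chi^2\phi,\qquad A_1:=E_G\chi'=\int x\chi\phi .$$

Let $\chi$ approach, boundedly, the function equal to $x$ on $(-d,d)$ and to $\kappa\operatorname{sign}x$ elsewhere. Then both $A_1$ and $A_2$ approach $J$. We may thus fix $\chi$ with $A_2/A_1^2$ as close to $1/J$ as we wish.

Divide the observations into halves. In the first half, apply (3.1) to a small fixed fraction, and use the remaining $N'$ observations to form

$$\hat\theta_1=\tilde\theta+\frac1{N'A_1}\sum U_i,\qquad U_i=z_i\,\chi(Y_i-\tilde\mu-z_i^T\tilde\theta).$$

Condition on $(\tilde\mu,\tilde\theta)$. Gaussian integration by parts gives $EU_i=(A_1+o_P(1))(\theta-\tilde\theta)$. Also $E|U_i|^2=p(A_2+o_P(1))$, $E|U_i|^4\le Cp^2$ and $\|\operatorname{Cov}U_i\|\le C$. Hence $|\sum(U_i-EU_i)|^2$ has mean $N'p(A_2+o_P(1))$ and variance $O(np^2+n^2p)$. It follows that $e_1=\hat\theta_1-\theta$ satisfies

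$$|e_1|^2=\big(A_2/A_1^2+o_P(1)\big)\,p/N'+O_P(\sqrt p/n).$$

Construct $\hat\theta_2$, with error $e_2$, from the second half. Independence and orthogonal invariance give $e_1^Te_2=O_P(\sqrt p/n)$. Put $\hat\theta=(\hat\theta_1+\hat\theta_2)/2$ and $\hat s=|\hat\theta_1-\hat\theta_2|/2$. Then $|e|^2-\hat s^2=e_1^Te_2$. Since $2N'/N$ may be taken close to one, both assertions follow. □

**(3.3) REMARK:** By orthogonal invariance, each coordinate of $e$ is $O_P(n^{-1/2})$ whenever $p/n\to0$.

## 4. A CLASS OF ESTIMATORS OF THE INTERCEPT

A residual from a fresh observation contains the normal noise $z^Te$. To remove it without involving the tails of $G$, we need a kernel of short support whose transform decreases like a normal density over a long range. We build one from the Chebyshev windows of Dolph (1946) and van der Maas (1954).

**(4.1) LEMMA:** *Fix $\eta>0$. Let $s=s_n\to0$ and $\lambda=\lambda_n\in(0,1]$, and put*

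$$\Omega=\frac{\sqrt{\log n}}s,\qquad a=(1+\eta)\frac2\pi\lambda s\sqrt{\log n}.$$

*Suppose that $a$ is bounded and bounded away from zero. For large $n$ there is an even entire function $K=K_n$ of exponential type at most $a$ such that, for real $\omega$, we have $-1\le K(\omega)\le1$, $K(\omega)\to1$, and*

$$|K(\omega)|\le n^{1/2-r(\lambda)}\exp\{-\tfrac12s^2\min(\omega^2,\Omega^2)\}. \tag{4.2}$$

**Proof:** For $w,v\in[0,1]$ let $F(w,v)=\sqrt{1-w^2}-\sqrt{(1-w^2-v^2)_+}$. The ratio $Q=F/v^2$ extends continuously to $[0,1)\times[0,1]$, and

$$\tfrac12(1-w^2)^{1/2}\le Q\le(1-w^2)^{-1/2}.$$

Thus $\int_0^\lambda Q\,dw\ge\pi\lambda/8$. The relative contribution of $w>1-\delta$ to this integral is uniformly small for small $\delta$, and $Q$ is uniformly continuous for $w\le1-\delta$. So there is an integer $m$, depending only on $\eta$, such that for all $\lambda$ and $v$

$$\frac\lambda m\sum_{j=0}^{m-1}F(j\lambda/m,v)\ge(1+\eta)^{-1/2}\int_0^\lambda F(w,v)\,dw . \tag{4.3}$$

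Put $u_j=\Omega\sqrt{1-(j\lambda/m)^2}$, which is at least $\Omega/\sqrt m$, and define

$$K(\omega)=\prod_{j=0}^{m-1}\frac{\cosh\big(\frac am\sqrt{u_j^2-\omega^2}\big)}{\cosh\big(\frac amu_j\big)} .$$

Since $u_j\to\infty$, everything except (4.2) is immediate.

For $0\le y\le x$, convexity gives

$$\cosh y/\cosh x\le\exp\{-(x-y)x^{-1}\log\cosh x\},$$

and $x^{-1}\log\cosh x\to1$ as $x\to\infty$. Apply this to each factor, taking $y=0$ when $|\omega|>u_j$, and use (4.3). With $v=\min(|\omega|/\Omega,1)$ we obtain, for large $n$,

$$-\log|K(\omega)|\ge\frac{a\Omega}{(1+\eta)\lambda}\int_0^\lambda F\,dw=\frac2\pi\log n\int_0^\lambda F\,dw\ge\Big(r(\lambda)-\frac{1-v^2}2\Big)\log n .$$

The last step uses the area of a quarter disc of radius $\sqrt{1-v^2}$. This is (4.2). □

**(4.4) DEFINITION:** Fix $\eta>0$ and put

$$s^2=(1+\eta)\max\{p/(nJ),\ \eta/\log n\}.$$

Let $\psi$ be odd, $C^\infty$ and supported in $[-c,c]$, with $\int x\psi\phi>0$. Choose $\lambda$ so that (4.1) applies and $c+a\le d_1$ for a fixed $d_1<d$. Let $\psi_n$ have transform $\hat\psi K$, and put

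$$\Lambda_n(t)=\int\psi_n(x)\phi(x-t)\,dx .$$

By (2.1), $\Lambda_n(t)=E_G\psi_n(\varepsilon+t)$ for all $G\in\mathcal F$ and $|t|\le d-d_1$. By dominated convergence, $\psi_n\to\psi$ uniformly. Hence, for large $n$, $\Lambda_n'$ is bounded below by a positive constant on a fixed neighbourhood of zero. Let $\Lambda_n^{-1}$ be the inverse there, taken to be zero outside its domain.

Divide the sample into a fixed number of blocks of equal size, up to rounding (compare Schick (1986)). For each block, compute $\tilde\mu,\hat\theta,\hat s$ from the other blocks by (3.1) and (3.2). With enough blocks, and a small enough constant in (3.2), we have $P(\hat s\le s)\to1$. Define $f$ by

$$\hat f(\omega)=\hat\psi(\omega)K(\omega)e^{\hat s^2\omega^2/2}\,1\{|\omega|\le\Omega\},$$

and let $\bar f$ be the average of $f(Y_i-\tilde\mu-z_i^T\hat\theta)$ over the block. The estimator $T_n$ is the average over blocks of $\tilde\mu+\Lambda_n^{-1}(\bar f)$.

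**(4.5) THEOREM:**

a) $T_n-\mu=O_P(n^{-r(\lambda)})$.

b) *If $\lambda=1$, then $n^{1/2}(T_n-\mu)\to N(0,V(\psi))$ in distribution, uniformly in $(\mu,\theta,G)$.*

**Proof:** Fix a block, condition on the others, and suppose $\hat s\le s$. The residuals are $\varepsilon_i+t-z_i^Te$, where $t=\mu-\tilde\mu=o_P(1)$. Thus $E\bar f=E_Gf_e(\varepsilon+t)$, where $f_e$ is the convolution of $f$ with $N(0,|e|^2)$.

The transform of $f_e-\psi_n$ is

$$\hat\psi K\,\big(e^{(\hat s^2-|e|^2)\omega^2/2}-1\big)\ \text{ for }|\omega|\le\Omega,\qquad -\hat\psi K\ \text{ for }|\omega|>\Omega .$$

Since $\Omega=O(\log n)$, (3.2) and (4.2) bound its $L^1$ norm by $O_P(\sqrt p/n)+n^{-r(\lambda)}\int_{|\omega|>\Omega}|\hat\psi|$. Therefore

$$E\bar f=\Lambda_n(t)+o_P(n^{-r(\lambda)}). \tag{4.6}$$

By (4.2), $\sup|f|\le Cn^{1/2-r(\lambda)}$, so $\bar f-E\bar f=O_P(n^{-r(\lambda)})$. Moreover $r(\lambda)\log n\ge\frac12\lambda\log n\to\infty$. Inverting $\Lambda_n$ gives a).

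If $\lambda=1$, then $|\hat f|\le|\hat\psi|$ and $\hat f\to\hat\psi$ pointwise, so $f\to\psi$ uniformly. The conditional variance of $f(\varepsilon_i+t-z_i^Te)-\psi(\varepsilon_i)$ is then $o_P(1)$. By (4.6), $\bar f-\Lambda_n(t)$ equals the block average of the $\psi(\varepsilon_i)$ up to $o_P(n^{-1/2})$. Hence

$$T_n-\mu=\Big(\int x\psi\phi\Big)^{-1}\frac1n\sum_{i=1}^n\psi(\varepsilon_i)+o_P(n^{-1/2}).$$

The distribution of $\psi(\varepsilon_i)$ does not depend on $G$, and b) follows. □

## 5. LEAST FAVOURABLE TAILS

Fix a small $\eta>0$. There are $d'\in(d,d+\eta)$ and a smooth even density $g_0=e^{-\rho}$ such that $g_0=\phi$ on $[-d',d']$, $\rho'$ is constant for large $x$, and

$$J_0:=\int\rho'^2g_0=\int\rho''g_0\le(1+\eta)J .$$

Indeed, let $\rho'$ pass smoothly on $[d',2d'-d]$ from $x$ to a constant, chosen to make the total mass one. As $d'\downarrow d$, this constant tends to $\kappa$ and $J_0\to J$.

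Let $H$ be an odd function with

$$H(x)=x\phi(x)\ \text{ for }|x|\le d',\qquad |H(x)|\le B|x|\phi(x)\ \text{ for all }x, \tag{5.1}$$

where $B=B_n\ge1$. Suppose $Bt_n\to0$, and define

$$g_t(x)=g_0(x)+\int_0^tH(x-u)\,du,\qquad |t|\le t_n. \tag{5.2}$$

Then $g_t/g_0=1+O(Bt_n)$ uniformly, and $\int g_t=1$. For large $n$, we have $g_t(x)=\phi(x-t)$ whenever $|x-t|\le d$. So $g_t$ is a possible density of $\mu+\varepsilon$ with $\mu=t$.

We want as much of $H$ as possible to lie at frequencies that normal noise suppresses. For a finite complex measure $\nu$, write

$$q_\nu(x)=\int e^{i\omega x}\nu(d\omega),\qquad \|\nu\|_s=\int e^{-s^2\omega^2/2}\,|\nu|(d\omega).$$

Thus $\|\nu\|_0$ is the total variation. Replacing $q_\nu$ by its real part increases none of these norms.

**(5.3) LEMMA:** *Let $s,L>0$ and $a=(2/\pi)s\sqrt L$.*

a) *If $\lambda=d'/a<1$, there is a measure $\nu$ with $q_\nu$ real and even, $q_\nu=1$ on $[-d',d']$, and*

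$$\|\nu\|_0\le e^{r(\lambda)L},\qquad \|\nu\|_s\le e^{r(\lambda)L-L/2}.$$

b) *If $c=d'-a>0$ and $\delta>0$, there is a measure $\nu$ with $q_\nu$ real and even, $q_\nu(x)=(1-e^{-(|x|-c-\delta)/\delta})_+$ on $[-d',d']$, and*

$$\|\nu\|_0\le(s/\delta)^2e^{L/2-\delta^2/(2s^2)},\qquad \|\nu\|_s\le(s/\delta)^2e^{-\delta^2/(2s^2)}.$$

**Proof:** Put $\Omega=\sqrt L/s$. For $D>0$, the function

$$\Gamma_D(w)=\frac{2s^2}\pi\int_0^D\sqrt{w^2+D^2-\tau^2}\,d\tau$$

is analytic for $y=\operatorname{Re}w>0$ and continuous up to the boundary. By (2.3) and the area of a quarter disc,

$$\frac{2s^2D}\pi\,y\le\operatorname{Re}\Gamma_D(w)\le\frac{s^2}2(y^2+D^2),\qquad \operatorname{Re}\Gamma_D(iv)=\frac{s^2}2(D^2-v^2)_+ . \tag{5.4}$$

To prove a), take $D=\lambda\Omega$ and $y_0=\sqrt{\Omega^2-D^2}$. Then $2s^2D/\pi=d'$ and $\Gamma_D(y_0)=r(\lambda)L$. For $|x|\le d'$, the analytic function

$$\cosh\big(x\sqrt{w^2-y_0^2}\big)\,e^{-\Gamma_D(w)}$$

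is bounded in the half-plane, by (2.3) and (5.4). Applying (2.2) at $y_0$ gives

$$1=e^{r(\lambda)L}\int\cos\big(x\sqrt{v^2+y_0^2}\big)\,e^{-\Gamma_D(iv)}\,P_{y_0}(dv).$$

Take the real part of the right side as $q_\nu(x)$ for all $x$. We have $|e^{-\Gamma_D(iv)}|\le1$. At the frequencies $\omega=\pm\sqrt{v^2+y_0^2}$, we also have $\frac12s^2\omega^2+\operatorname{Re}\Gamma_D(iv)\ge L/2$. These facts give the two bounds.

To prove b), take $D=\Omega$ and $\zeta=y+i\xi$ with $y=\delta/s^2$. Laplace inversion gives

$$\big(1-e^{-(x-c-\delta)/\delta}\big)_+=\frac1{2\pi}\int\frac{e^{-\delta\zeta}\,e^{\zeta(x-c)}}{\zeta(1+\delta\zeta)}\,d\xi .$$

For $x\le d'$, the function $e^{w(x-c)-\Gamma_\Omega(w)}$ is bounded in the half-plane. So (2.2) gives

$$e^{\zeta(x-c)}=e^{\Gamma_\Omega(\zeta)}\int e^{iv(x-c)-\Gamma_\Omega(iv)}\,P_\zeta(dv).$$

Substitution represents the left side of the inversion formula, for $x\le d'$, as $q_{\nu'}(x)$ for some measure $\nu'$. By (5.4),

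$$|e^{-\delta\zeta+\Gamma_\Omega(\zeta)}|\le e^{L/2-\delta^2/(2s^2)},\qquad e^{-s^2v^2/2}|e^{-\Gamma_\Omega(iv)}|\le e^{-L/2}.$$

Also $(2\pi)^{-1}\int|\zeta(1+\delta\zeta)|^{-1}d\xi\le s^2/(2\delta^2)$. Now take $q_\nu(x)=\operatorname{Re}[q_{\nu'}(x)+q_{\nu'}(-x)]$. □

## 6. THE INFORMATION BOUND

Give $\theta$ the prior $N(0,I_p/p)$. Let $Z_i=(z_i,\ z_i^T\theta+\xi_i)$, where the $\xi_i$ are independent with density $g_t$. Let $P_t$ be the marginal distribution of $Z_1,\dots,Z_n$, and $\mathcal I_n(t)$ its Fisher information. The score is

$$E\Big[\sum_{i=1}^n\frac{H(\xi_i-t)}{g_t(\xi_i)}\,\Big|\,Z_1,\dots,Z_n\Big]. \tag{6.1}$$

The observations are dependent under $P_t$. Our first lemma nevertheless reduces the second moment of such a score to that of a single term. Its device of selecting a favourable sample size is related to the decoupling argument of Montanari (2008).

**(6.2) LEMMA:** *Let $u$ be bounded with $Eu(\xi_1)=0$. Put*

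$$S_j=E\Big[\sum_{i\le j}u(\xi_i)\,\Big|\,Z_1,\dots,Z_j\Big],\qquad v_j=E\big(E[u(\xi_1)\mid Z_1,\dots,Z_j]\big)^2 .$$

*Then, for $N>n$,*

$$ES_n^2\le\Big(N+\frac{N^2}{N-n}\Big)v_N .$$

**Proof:** The $v_j$ are nondecreasing, so some $j\in(n,N]$ has $v_j-v_{j-1}\le v_N/(N-n)$. Since $E[S_j\mid Z_1,\dots,Z_n]=S_n$, we have

$$ES_n^2\le ES_j^2=jv_j+j(j-1)Em_1m_2,\qquad m_i=E[u(\xi_i)\mid Z_1,\dots,Z_j].$$

Define $m_1'$ like $m_1$ but with $Z_2$ omitted from the conditioning. Define $m_2'$ like $m_2$ but with $Z_1$ omitted.

Since $\xi_2$ is independent of the observations other than $Z_2$, the conditional mean of $m_2$ given those observations is zero. Hence $Em_1'm_2=0$, and likewise $Em_1m_2'=0$. Given $\theta,Z_3,\dots,Z_j$, the variables $m_1'$ and $m_2'$ are independent and identically distributed, so $Em_1'm_2'\ge0$. Therefore

$$Em_1m_2\le E(m_1-m_1')(m_2-m_2')\le E(m_1-m_1')^2=v_j-v_{j-1}.$$

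This proves the lemma. □

We next bound the distance between two draws from the posterior. Comparing such draws, and omitting one observation, are standard methods for Gaussian designs (see Barbier et al. (2019)).

**(6.3) LEMMA:** *Suppose $p\to\infty$, $Bt_n=o(p/n)$ and $n\le N\le2n$. Let $\theta',\theta''$ be independent draws from the posterior of $\theta$ given $N$ observations. Then, for large $n$ and all $|t|\le t_n$,*

$$P\Big\{|\theta'-\theta''|^2\le\frac{2p}{(1+\eta)NJ_0}\Big\}\le e^{-c_0p}.$$

**Proof:** We may replace $\theta''$ by the true $\theta$. Put $\sigma^2=1/(NJ_0)$, $\mathcal B=\{v:|v|^2\le9p\sigma^2\}$ and $W=\sum z_i\rho'(\xi_i)$. Fix a small $\delta>0$. Each event used below fails with probability exponentially small in $p$.

*Step I.* Let $\ell(v)$ be the logarithm of the ratio of the posterior densities at $\theta+v$ and at $\theta$. On $\{|\theta|\le2\}$, the prior contributes $o(p)$ to $\ell$ uniformly on $\mathcal B$. Replacing $g_t$ by $g_0$ changes $\ell$ by $O(NBt_n)=o(p)$. Thus

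$$\ell(v)=v^TW-\sum R_i(v)+o(p),\qquad R_i(v)=\rho(\xi_i-z_i^Tv)-\rho(\xi_i)+\rho'(\xi_i)z_i^Tv .$$

Here $|R_i(v)|\le C(z_i^Tv)^2$ and $ER_i(v)=\frac12(J_0+o(1))|v|^2$.

For each $v\in\mathcal B$, Bernstein's inequality puts $\sum R_i(v)$ within $\delta p/3$ of its mean, except with probability $2e^{-c_0N}$. When the design matrix has norm at most $3\sqrt N$, the gradient of $\sum R_i$ has norm at most $CN|v|$. A net of $\mathcal B$ with $C^p$ points therefore suffices, and $p=o(N)$ permits a union bound. We obtain

$$\sup_{v\in\mathcal B}\big|\ell(v)-v^TW+|v|^2/(2\sigma^2)\big|\le\delta p .$$

*Step II.* Given the $\xi_i$, the vector $W$ is $N(0,\sum\rho'(\xi_i)^2I_p)$. Hence we may assume that $|\sigma W|^2$ is within $\delta p$ of $p$.

Let $U\sim N(\sigma W,I_p)$. By Step I, the posterior probability of $|v|^2\le2p\sigma^2/(1+\eta)$ is at most

$$e^{2\delta p}\,\frac{P\{|U|^2\le2p/(1+\eta)\}}{P\{|U|^2\le9p\}} .$$

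Now $|U|^2$ concentrates exponentially about $|\sigma W|^2+p$. For all small $\delta$, the ratio is therefore at most $e^{-c_1p}$, where $c_1$ depends only on $\eta$. Take $\delta<c_1/4$. □

**(6.4) LEMMA:** *Let $H=H_0+H_1$ satisfy (5.1). Here $H_0$ is odd with $|H_0|\le|x|\phi\,1_{[-d',d']}$, and $H_1=x\phi\,q_\nu$ with $q_\nu$ real and even. Take $B=1+\|\nu\|_0$. Suppose that*

$$p\ge c_0n/\log n,\qquad B\le n,\qquad Bt_n=o(p/n),\qquad s^2\le(1+\eta)^{-4}\frac p{nJ}.$$

*Then, for large $n$ and uniformly in $|t|\le t_n$,*

$$\big(\mathcal I_n(t)/n\big)^{1/2}\le(1+o(1))\Big(\int H_0^2/\phi\Big)^{1/2}+e^{C\sqrt{\log n}}\,\|\nu\|_s+n^{-1}.$$

*If $\nu=0$, the first term alone is a bound, provided only that $t_n\to0$.*

**Proof:** Split (6.1) according to $H=H_0+H_1$. Jensen's inequality gives the term for $H_0$. For $H_1$, apply (6.2) with $u=H_1(\cdot-t)/g_t$ and $N=n+\lceil\eta n\rceil$. It remains to show that

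$$v_N\le e^{C\sqrt{\log n}}\|\nu\|_s^2+n^{-3}. \tag{6.5}$$

Let $\Pi$ be the posterior given $Z_2,\dots,Z_N$, and put

$$A_H(y)=\int H_1(y-t-z_1^T\vartheta)\,\Pi(d\vartheta),\qquad A_g(y)=\int g_t(y-z_1^T\vartheta)\,\Pi(d\vartheta).$$

Bayes' formula gives $v_N=E\int A_H^2/A_g\,dy$. Also $|A_H|\le CBA_g$.

*Step I (removal of the denominator).* Let $R$ be a large multiple of $\sqrt{\log n}$. A draw from $\Pi$ has the prior as its marginal distribution and is independent of $z_1$. Moreover $P(|z_1^T\theta|>R/2)\le n^{-10}$. Hence the region $|y|>R$ contributes at most

$$CB\,E\int_{|y|>R}|A_H|\le CB^2n^{-10}.$$

The event $\Pi\{\vartheta:|z_1^T\vartheta|\le R\}<\frac12$ has probability at most $2n^{-10}$, so it too contributes at most $CB^2n^{-10}$. Off this event, $A_g\ge e^{-CR}$ on $[-R,R]$, because $g_0$ has exponential tails. Thus

$$v_N\le e^{CR}\,E\int A_H^2+CB^2n^{-10}.$$

*Step II.* By Plancherel's theorem and integration over the normal vector $z_1$,

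$$E\int A_H^2=\frac1{2\pi}\int|\hat H_1(\omega)|^2\,Ee^{-\omega^2|\theta'-\theta''|^2/2}\,d\omega ,$$

where $\theta',\theta''$ are independent draws from $\Pi$. We have $N-1\le(1+\eta)n$ and $J_0\le(1+\eta)J$. So (6.3) bounds the inner expectation by $e^{-(1+\eta)s^2\omega^2}+e^{-c_0p}$. The second of these terms contributes at most $CB^2e^{-c_0p}$.

For the first term, use

$$|\hat H_1(\omega)|\le C\int e^{-(\omega-\xi)^2/4}\,|\nu|(d\xi),\qquad \xi^2\le(1+\eta)\omega^2+(1+\eta^{-1})(\omega-\xi)^2 .$$

Since $s\to0$, these give

$$|\hat H_1(\omega)|\,e^{-(1+\eta)s^2\omega^2/2}\le C\int e^{-(\omega-\xi)^2/8}e^{-s^2\xi^2/2}\,|\nu|(d\xi).$$

By Minkowski's inequality, the $L^2$ norm of the right side is at most $C\|\nu\|_s$. This proves (6.5) and the lemma. □

## 7. THE MINIMAX VARIANCE AND THE MINIMAX RATE

**(7.1) THEOREM:** *In the model (1.2), let $0<\alpha<\frac12$, $p/n\to0$ and $k_n\to k\in[0,\infty]$.*

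a) *If $k<d$, then*

$$\lim_{M\to\infty}\liminf_{n\to\infty}R_n(M)=\lim_{M\to\infty}\limsup_{n\to\infty}R_n(M)=\frac1{I(d-k)} .$$

b) *If $k\ge d$, then $n^{1/2}\Delta_n\to\infty$.*

**Proof:** For the upper bound in a), fix $c<d-k$ and take $\lambda=1$ in (4.4). Then

$$a=(1+\eta)^{3/2}\max\{k_n,\ 2\sqrt\eta/\pi\},$$

so the definition applies for small $\eta$. By (4.5b), $\limsup R_n(M)\le V(\psi)$. Let $\psi$ approach $x1_{[-c,c]}$, and then let $c\uparrow d-k$.

For the lower bounds, fix $h,\epsilon>0$ and put $t_n=hn^{-1/2}$. We claim that there is a family (5.2) with

$$\limsup_n\ \sup_{|t|\le t_n}\mathcal I_n(t)/n\le I((d-k)_+)+\epsilon . \tag{7.2}$$

If $k=0$, use (6.4) with $\nu=0$, $H_0=x\phi1_{[-d',d']}$ and $d'$ close to $d$.

If $k>0$, fix $a\in(0,\min(k,d))$ and take $\eta$ so small that $(1+\eta)^2a<k$. Apply (5.3b) with $L=\log n$ and $s=\pi a/(2\sqrt{\log n})$. For some $\gamma>0$ we obtain

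$$\|\nu\|_0\le n^{1/2-\gamma},\qquad\|\nu\|_s\le n^{-\gamma}.$$

Put $H_0=x\phi\,(1-q_\nu)1_{[-d',d']}$. All the conditions of (6.4) hold, so the left side of (7.2) is at most $\int H_0^2/\phi$. This tends to $I(d'-a)$ as $\delta\downarrow0$. Letting $a\uparrow\min(k,d)$ and $\eta\downarrow0$ proves the claim.

Truncate an estimator $T$ to $[-t_n,t_n]$. For $|t|\le t_n$, the resulting squared error multiplied by $n$ is at most $\min\{n(T-t)^2,4h^2\}$. Hence, for $k<d$, (2.4) gives

$$\liminf_nR_n(4h^2)\ge\big(I(d-k)+\epsilon+\pi^2/h^2\big)^{-1},$$

which completes a).

If $k\ge d$, take $\epsilon=1/(4h^2)$. Then $\limsup\mathrm{TV}(P_0,P_{t_n})\le\frac14$, so $\Delta_n\ge t_n/2$ for large $n$. Since $h$ is arbitrary, b) follows. □

**(7.3) THEOREM:** *In the model (1.2), let $0<\alpha<\frac12$ and $p/n\to0$. Then*

$$\frac{\log\Delta_n}{r(d/k_n)\log n}\to-1 .$$

**Proof:** Note first that, for large $n$,

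$$r(d/k_n)\log n\ge\tfrac12\min(1,d/k_n)\log n\ge\sqrt{\log n}.$$

Constant factors and powers of $\log n$ in $\Delta_n$ are therefore negligible.

For the upper bound, take $c=\eta$ in (4.4). Let $\lambda$ be the largest number in $(0,1]$ for which $a\le d-2\eta$. For small $\eta$,

$$\lambda\ge(1+\eta)^{-3/2}(1-2\eta/d)\min(1,d/k_n).$$

By (4.5a), $\Delta_n\le Cn^{-r(\lambda)}$. Now use the concavity of $r$ and let $\eta\downarrow0$.

For the lower bound, put

$$s^2=(1+\eta)^{-4}\frac p{nJ},\qquad L=(1+\eta)^2\log n,\qquad \lambda=\frac{\pi d'}{2s\sqrt L}=\frac{(1+\eta)d'}{k_n}.$$

We show that, for large $n$,

$$\Delta_n\ge\tfrac12e^{-r(\lambda)L}(\log n)^{-2}. \tag{7.4}$$

The case $\nu=0$ of (6.4), together with (2.4), always gives $\Delta_n\ge c_0n^{-1/2}$. This proves (7.4) for those $n$ with $\lambda\ge1$.

For the remaining $n$ we have $p\ge c_0n/\log n$. Take $\nu$ from (5.3a), $H_0=0$ and $t_n=e^{-r(\lambda)L}(\log n)^{-2}$. Then $B\le n$ and $Bt_n\le2(\log n)^{-2}=o(p/n)$. By (6.4),

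$$t_n\sup_t\mathcal I_n(t)^{1/2}\le n^{1/2}e^{C\sqrt{\log n}-L/2}+n^{-1/2}\to0 .$$

So (2.4) gives (7.4).

Finally, $r(\lambda)\le(1+\eta)(d'/d)\,r(d/k_n)$ by concavity. Letting $\eta\downarrow0$ completes the proof. □

**(7.5) TABLE:** The last row is the critical value of $p\log n/n$.

| $\alpha$ | .01 | .05 | .20 | .40 |
|---|---|---|---|---|
| $d$ | 2.576 | 1.960 | 1.282 | .842 |
| $I(d)$ | .916 | .721 | .350 | .129 |
| $J$ | .999 | .994 | .966 | .913 |
| $\pi^2d^2J/4$ | 16.4 | 9.4 | 3.9 | 1.6 |

For $\alpha=.05$, the minimax asymptotic variance rises from $1.39$ when $p$ is fixed to $2.68$ when $p\sim n/\log n$.

**(7.6) REMARK:** The lower bounds do not rely on gross outliers. Each family (5.2) lies within a factor $1+o(1)$ of one fixed symmetric density with exponential tails.

## 8. EXTENSION TO UNKNOWN SCALE

**(8.1) THEOREM:** *Replace $\varepsilon_i$ in (1.2) by $\sigma\varepsilon_i$, where $\sigma$ is unknown and lies in a given compact subset of $(0,\infty)$. Measure errors by $(T-\mu)/\sigma$, and include $\sigma$ in the suprema. Then (7.1) and (7.3) remain true.*

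**Proof:** The lower bounds follow by fixing $\sigma$.

For the upper bounds, the argument for $\tilde\theta$ in (3.1) is uniform over the compact set. In the definition of $D$, replace $\hat F(m+x)$ by $\hat F(m+\sigma'x)$, and minimize also over $\sigma'$ in that set. Two distinct normal distribution functions cannot differ by a constant on an interval. The same argument therefore gives a consistent estimator $\tilde\sigma$.

Compute $\tilde\sigma$ from a small fixed fraction of the sample, discard that fraction, and divide the remaining responses by $\tilde\sigma$. Conditionally on $\tilde\sigma$, the scale is now $\tau=\sigma/\tilde\sigma=1+o_P(1)$. The proofs of (3.1) and (3.2) are unchanged, since their $o_P(1)$ terms absorb $\tau-1$.

In (4.4), use both $\psi$ and an even smooth function $\psi^*$ supported in $[-c,c]$, with $\int(x^2-1)\psi^*\phi\ne0$. Near $(0,1)$, the map

$$(t,\tau)\mapsto\big(E_G\psi_n(\tau\varepsilon+t),\ E_G\psi_n^*(\tau\varepsilon+t)\big)$$

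does not depend on $G$. It converges, with its derivatives, to a map whose Jacobian at $(0,1)$ is

$$\operatorname{Diag}\Big(\int x\psi\phi,\ \int(x^2-1)\psi^*\phi\Big).$$

It can therefore be inverted on a fixed neighbourhood, in place of $\Lambda_n$.

The bias and variance bounds in the proof of (4.5) apply to both block averages, and give the same rate. Since the limiting Jacobian is diagonal, the intercept has the same first-order expansion when $\lambda=1$. Letting the discarded fraction tend to zero completes the proof. □

## BIBLIOGRAPHY

BAI, Y., MEI, S., WANG, H. and XIONG, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *Adv. Neural Inf. Process. Syst.*, **34**.

BARBIER, J., KRZAKALA, F., MACRIS, N., MIOLANE, L. and ZDEBOROVÁ, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Nat. Acad. Sci.*, **116**, 5451–5460.

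BICKEL, P.J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.*, **70**, 428–434.

CARROLL, R.J. and WELSH, A.H. (1988). A note on asymmetry and robustness in linear regression. *Amer. Statist.*, **42**, 285–287.

COLLINS, J.R. (1976). Robust estimation of a location parameter in the presence of asymmetry. *Ann. Statist.*, **4**, 68–85.

COLLINS, J.R., SHEAHAN, J.N. and ZHENG, Z. (1986). Robust estimation in the linear model with asymmetric error distributions. *J. Multivariate Anal.*, **20**, 220–243.

DELAIGLE, A. (2008). An alternative view of the deconvolution problem. *Statist. Sinica*, **18**, 1025–1045.

DOLPH, C.L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE*, **34**, 335–348.

DONOHO, D. and MONTANARI, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields*, **166**, 935–969.

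DUROT, C. and MUKHERJEE, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

EL KAROUI, N. and PURDOM, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.*, **19**. arXiv:1608.00696.

GILL, R.D. and LEVIT, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

HUBER, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

HUBER, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, **1**, 799–821.

LEDOUX, M. and TALAGRAND, M. (1991). Probability in Banach Spaces. *Springer, Berlin.*

LIND, J.C., MEHRA, K.L. and SHEAHAN, J.N. (1992). Asymmetric errors in linear models: estimation—theory and Monte Carlo. *Statistics*, **23**, 305–320.

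LU, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

MAMMEN, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.*, **17**, 382–400.

MONTANARI, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, **19**, 385–403.

POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*, **14**, 1139–1151.

SHEAHAN, J.N. (1979). Robust Estimation of the Regression Vector in the Linear Model in the Presence of Asymmetry. Ph.D. thesis, University of Calgary.

VAN DER MAAS, G.J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.*, **25**, 121–124.

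VERSHYNIN, R. (2018). High-Dimensional Probability. *Cambridge Univ. Press.*
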